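# ON THE CRITICAL SIZE OF RANDOM RESIDUALS IN INEXACT NEWTON ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence criterion of Moret and Argyros bounds the ratio of each step to the function value, and assumes no invertibility at the solution. We study it for $C^5$ systems in $\mathbb R^d$, with residuals drawn uniformly from the ball of radius $\|F(x_n)\|^p$. If $1<p<5$, then almost surely no isolated singular solution is reached under this criterion. The exponent $5$ is sharp for every $d\ge3$. If nonisolated solutions are included, the sharp exponent is $2$.

*Mathematics Subject Classification.* 65H10, 65J15.
*Key words and phrases.* Inexact Newton method, singular solution, random residual.

## 1. Introduction

Let $F$ be a $C^2$ map from an open set $U\subseteq\mathbb R^d$ to $\mathbb R^d$. Our subject is the inexact Newton iteration

$$x_{n+1}=x_n+y_n,\qquad F'(x_n)y_n=-F(x_n)+r_n,\qquad n\ge0, \tag{1}$$

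for the equation

$$F(x)=0. \tag{2}$$

A *run* of (1) stops if $x_n\notin U$, if $F(x_n)=0$, or if $F'(x_n)$ is not invertible. A solution $x^*$ of (2) is *regular* if $F'(x^*)$ is invertible, and *singular* otherwise.

Argyros [1], extending Moret [8], proved a semilocal convergence theorem for a scheme that also allows a projection $P$, an approximate derivative $A$ and a nondifferentiable term $G$. Iteration (1) is the case $P=I$, $A=F'$, $G=0$. The theorem is unusual in that it assumes no bound on an inverse. Its conditions (16) and (23) impose instead

$$\sup_n\frac{\|y_n\|}{\|F(x_n)\|}<\infty. \tag{3}$$

Call a run *certified* if it is infinite, converges to a solution, and satisfies (3). Suppose that $\|r_n\|\le\|F(x_n)\|^p$ with $p>1$. Then every infinite run converging to a regular solution is certified. Also, a tail of any certified run satisfies all the hypotheses of [1, Theorem 2]: take $\sigma_n=\sigma$, $s_n=\sigma\|F(x_n)\|$ and $\mu_n=1/2$, where $\sigma$ is the supremum in (3).

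Does the criterion imply the invertibility that it avoids assuming? For a single exact run it does not, as one sees by starting on the line $v=0$ with $F(v,a)=(v^2+av,\ a+a^2)$. Such a run, however, depends on the linear equations being solved very accurately. We therefore ask how much inexactness makes the answer positive. Let

$$r_n=\|F(x_n)\|^p\,\xi_n, \tag{4}$$

where the $\xi_n$ are independent and uniformly distributed in the unit ball. For $F$ of class $C^5$ we obtain three ranges.

- If $1<p<2$, then almost surely the limit of a certified run is regular.
- If $2\le p<5$, then almost surely it is regular or nonisolated. The second case can occur.
- If $p\ge5$ and $d\ge3$, it can be isolated and singular. For an explicit polynomial map this happens for *all* residuals of the permitted size, from a set of starting points of density one at the solution.

The second statement rests on a finite result. Near any singular solution, three consecutive quadratic steps are improbable once the random residuals are large compared with the fifth power of the error.

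At a regular solution, Dembo, Eisenstat and Steihaug [3] showed that residuals $O(\|F(x_n)\|^2)$ preserve quadratic convergence, so the exponent $5$ plays no role there. At singular solutions, Reddien [9] and Griewank [4] proved linear convergence from suitable regions under nondegeneracy conditions. Inexact and perturbed versions are due to Kelley and Xue [7] and to Izmailov, Kurennoy and Solodov [6]. Griewank and Osborne [5] showed that divergence and chaos can occur without such conditions.

The closest work known to us is that of Yamagishi [10], who found a Cantor family of holomorphic curves of quadratically convergent starting points for the exact method at a multiple root of rank one in $\mathbb C^2$. Zeng [11] obtains quadratic convergence to certain nonisolated solutions by truncating the derivative. We know of no earlier result that excludes quadratic convergence for every corank and multiplicity, from arbitrary starting points, or that identifies the residual size needed for this.

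## 2. Convergence Theorems

All norms are Euclidean norms or the induced operator norms. Let $B$ be the closed unit ball of $\mathbb R^d$ and $\mu$ the uniform probability measure on $B$.

We allow somewhat more than (4). A run is *$\kappa$-random*, where $\kappa\ge1$, if $r_n=\varepsilon_n\xi_n$ and there is a filtration $(\mathcal F_n)$ such that:

- $x_n$ and $\varepsilon_n>0$ are $\mathcal F_n$-measurable;
- $\xi_n$ is $\mathcal F_{n+1}$-measurable, and its conditional law given $\mathcal F_n$ is at most $\kappa\mu$.

Our first tool is a consequence of a weak form of the Remez inequality; see Brudnyi and Ganzburg [2] for the sharp form. We include the short proof.

**Proposition.** *For all integers $d,m\ge1$ and every $\beta\in(0,1)$ there is a constant $K$ with the following property. Let $R=(q_1,\dots,q_k)/q_0$, where $k\le d$ and the $q_i$ are polynomials of degree at most $m$ on $\mathbb R^d$. Let $\eta>0$ and*

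$$S=\{\xi\in B:\ q_0(\xi)\ne0,\ \|R(\xi)\|\le\eta\}.$$

*Then $\|R'\|\le K\eta$ and $\|R''\|\le K\eta$ on $S$, outside a set of $\mu$-measure at most $\beta$.*

**Proof.** Write $|q|_B$ for the maximum of $|q|$ on $B$. There is $c>0$ such that

$$\mu\{|q|<c|q|_B\}\le\beta \tag{5}$$

for all polynomials $q$ of degree at most $m$. Otherwise, by compactness, some polynomial with $|q|_B=1$ would vanish on a set of measure at least $\beta$.

We may assume $\mu(S)>\beta$. By (5), for each $i\ge1$ the set $S$ contains a point where $|q_i|\ge c|q_i|_B$. Hence $|q_i|_B\le\eta|q_0|_B/c$. On $B$, the first two derivatives of a polynomial $q$ of degree at most $m$ are bounded by a fixed multiple of $|q|_B$. The quotient rule now gives the required bounds wherever $|q_0|\ge c|q_0|_B$, and (5) bounds the measure of the remaining set. ∎

The idea of the next theorem is as follows. A random residual scatters the next iterate over an ellipsoid, which is long in the direction of $\ker F'(x^*)$. The following step can contract this ellipsoid only if the derivative is unusually close to singular, and that makes the next ellipsoid relatively longer still.

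**Theorem 1.** *Let $F$ be of class $C^5$, let $x^*$ be a singular solution of* (2), *isolated or not, and put $\rho_n=\|x_n-x^*\|$.*

(a) *For all $C,\kappa\ge1$ and $\alpha\in(0,1)$ there is $\delta>0$ with the following property. For every $\kappa$-random run and every $n$, the event $\mathcal A_n$ that $x_{n+3}$ is defined and*

$$\rho_n\le\delta,\qquad \rho_{j+1}\le C\rho_j^2,\qquad \rho_j^5\le\delta\varepsilon_j\qquad(j=n,n+1,n+2) \tag{6}$$

*has probability at most $\alpha$.*

(b) *For every $\kappa$-random run, the event that the run is infinite, converges Q-quadratically to $x^*$, and satisfies $\varepsilon_n/\rho_n^5\to\infty$ has probability zero.*

**Proof.** (a) We may take $n=0$ and $x^*=0$. After orthogonal changes of coordinates in the domain and the range, $F'(0)=\operatorname{diag}(0,A_0)$, where the zero block has order $k\ge1$ and $A_0$ is invertible. Let $T$ be the Taylor polynomial of $F$ of degree four, so that

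$$F(x)-T(x)=O(\|x\|^5),\qquad F'(x)-T'(x)=O(\|x\|^4). \tag{7}$$

Where $T'(x)$ is invertible, put $N(x)=x-T'(x)^{-1}T(x)$.

We use the usual Schur complement reduction. Let $J_{11},J_{12},J_{21},J_{22}$ be the blocks of $T'(x)$, and define near the origin

$$\pi=(I,\ 0),\qquad L=(I,\ -J_{12}J_{22}^{-1}),\qquad E=\begin{pmatrix}I\\-J_{22}^{-1}J_{21}\end{pmatrix},\qquad M=LT'E.$$

If $k=d$, this means $\pi=L=E=I$. We have $M(0)=0$ and

$$LT'=M\pi,\qquad T'E=\pi^{\mathsf T}M. \tag{8}$$

Since $L\pi^{\mathsf T}=\pi E=I$, it follows from (8) that the derivatives of $L$ and $E$ do not contribute to that of $M$. Thus

$$M'(x)[u]=L(x)\,T''(x)[u,E(x)\,\cdot\,]. \tag{9}$$

Differentiating $T'(x)(x-N(x))=T(x)$ gives $T'(x)N'(x)u=T''(x)[x-N(x),u]$. Together with (8) and (9), this yields

$$M(x)\,\pi N'(x)E(x)=M'(x)[x-N(x)]. \tag{10}$$

We shall also use the rational map

$$\Phi(x)=L(x)\big(T'(x)x-T(x)\big).$$

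It is smooth near $0$, and $\Phi(x)=\frac12\pi T''(0)[x,x]+O(\|x\|^3)$. By (8) and (9),

$$\Phi=M\pi N\ \text{ where $N$ is defined},\qquad \Phi''(0)[u,E(0)\,\cdot\,]=M'(0)[u]. \tag{11}$$

Randomness enters in the following way. Given $\mathcal F_j$, the point $x_{j+1}$ is an affine function of $\xi_j$ with linear part $\varepsilon_jF'(x_j)^{-1}$. Let $R$ be the identity, $N$ or $\Phi$. These are rational maps whose degrees are bounded in terms of $d$. Let $\eta>0$ be $\mathcal F_j$-measurable. Apply the Proposition, with $\beta=\alpha/(6\kappa)$, to the composition of $R$ with this affine function. Outside an event of probability at most $\alpha/6$, the inequality $\|R(x_{j+1})\|\le\eta$ then implies

$$\begin{aligned}
\|R'(x_{j+1})u\|&\le K\eta\,\varepsilon_j^{-1}\|F'(x_j)u\|,\\
\|R''(x_{j+1})[u,\tilde u]\|&\le K\eta\,\varepsilon_j^{-2}\|F'(x_j)u\|\,\|F'(x_j)\tilde u\|
\end{aligned} \tag{12}$$

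for all $u,\tilde u\in\mathbb R^d$.

We will use (12) at most six times. It therefore suffices to reach a contradiction, for small $\delta$, at any outcome in $\mathcal A_0$ outside the six exceptional events. Below, the constants in $\lesssim$ and $O(\cdot)$ depend only on $F,C,\kappa,\alpha$. We assume $C\delta\le1$, so that $\delta\ge\rho_0\ge\rho_1\ge\rho_2\ge\rho_3$.

*Step 1.* Use (12) with $R$ the identity and $\eta=C\rho_j^2$, for $j=0,1,2$. We obtain

$$\|F'(x_j)^{-1}\|\lesssim\rho_j^2/\varepsilon_j\le\delta\rho_j^{-3}. \tag{13}$$

By (7) and the Neumann series, $T'(x_j)$ is invertible for small $\delta$, and its inverse satisfies the same bounds. By (1), (6) and (7),

$$T'(x_j)\big(x_{j+1}-N(x_j)\big)=T'(x_j)y_j+T(x_j)=r_j+O(\rho_j^5)=O(\varepsilon_j).$$

Consequently

$$\|N(x_j)\|\lesssim\rho_j^2\qquad(j=0,1,2). \tag{14}$$

*Step 2.* Let $j=1$ or $2$. By (6) and (14), $\|N(x_j)\|\lesssim\rho_{j-1}^4$. Since $F'(0)E(0)=0$, we also have $\|F'(x_{j-1})E(x_j)\|\lesssim\rho_{j-1}$. Using (12) with $R=N$, at the step from $x_{j-1}$ to $x_j$, we get

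$$\|N'(x_j)E(x_j)\|\lesssim\rho_{j-1}^5/\varepsilon_{j-1}\le\delta. \tag{15}$$

Put $\nu=1$ if $M'(0)\ne0$, and $\nu=2$ if $M'(0)=0$. In both cases Taylor's formula gives

$$M'(x)[x]=\nu M(x)+O(\|x\|^{\nu+1}),\qquad M'(x)=O(\|x\|^{\nu-1}).$$

Hence (10) and (14) imply

$$M(x_j)\big(\nu I-\pi N'(x_j)E(x_j)\big)=O(\rho_j^{\nu+1}).$$

By (15), the second factor has an inverse of norm at most $2$ when $\delta$ is small. Using also (7) and (8), we conclude that

$$\|M(x_j)\|\lesssim\rho_j^{\nu+1},\qquad \|F'(x_j)E(x_j)\|\lesssim\rho_j^{\nu+1}\qquad(j=1,2). \tag{16}$$

*Step 3.* If $\nu=2$, then (13) and (16) give

$$1\le\|E(x_1)\|\le\|F'(x_1)^{-1}\|\,\|F'(x_1)E(x_1)\|\lesssim\delta,$$

which is false for small $\delta$.

If $\nu=1$, then (11), (14) and (16) give $\|\Phi(x_2)\|\lesssim\rho_2^4\lesssim\rho_1^8$. Use (12) with $R=\Phi$ and $j=1$, together with (16). For every unit vector $u$,

$$\|\Phi''(x_2)[u,E(x_1)\,\cdot\,]\|\lesssim\rho_1^8\,\varepsilon_1^{-2}\,\rho_1^2\le\delta^2.$$

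Replacing $x_1$ and $x_2$ by $0$ changes the left side by $O(\delta)$. By (11), therefore, $\|M'(0)\|\lesssim\delta$. This too is false for small $\delta$, because $M'(0)\ne0$. Part (a) follows.

(b) Fix an integer $C\ge1$. Consider the outcomes of the stated event for which $\rho_{n+1}\le C\rho_n^2$ for all large $n$. Given $\alpha$, choose $\delta$ as in (a). These outcomes belong to $\liminf_n\mathcal A_n$, which has probability at most $\alpha$ by Fatou's lemma. Let $\alpha\to0$ and take the union over $C$. ∎

Our main result identifies both critical exponents.

**Theorem 2.** *Consider* (1) *with the residuals* (4).

(a) *Let $1<p<2$. For every $C^2$ map $F$ and every $x_0$, the probability that the run is certified and has a singular limit is zero.*

(b) *Let $2\le p<5$. For every $C^5$ map $F$ and every $x_0$, the probability that the run is certified and converges to an isolated singular solution is zero.*

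(c) *There are a polynomial map of $\mathbb R^2$ and a nonempty open set of starting points from which every run with $\|r_n\|\le\|F(x_n)\|^p$, $p\ge2$, is certified and converges to a nonisolated singular solution.*

(d) *For every $d\ge3$ there are a polynomial map of $\mathbb R^d$, with an isolated singular solution at $0$, and an open set of density one at $0$, such that the following holds. Every run that starts in this set and has $\|r_n\|\le\|F(x_n)\|^p$, $p\ge5$, is certified and converges Q-quadratically to $0$.*

**Proof.** Consider first a certified run with limit $x^*$. Put $f_n=\|F(x_n)\|$ and $\rho_n=\|x_n-x^*\|$. By Taylor's formula and (3),

$$f_{n+1}\le f_n^p+O(f_n^2). \tag{17}$$

Thus $f_{n+1}\le f_n/2$ for large $n$, and summing the steps gives $\rho_n=O(f_n)$. As also $f_n=O(\rho_n)$, we have

$$\rho_n\asymp f_n. \tag{18}$$

Here the constants may depend on the run.

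(a) Choose measurably a unit left singular vector $u_n$ of $F'(x_n)$ for its least singular value. If the run is certified and its limit is singular, that singular value is $O(\rho_n)$. By (1), (3) and (18),

$$\langle u_n,\ r_n-F(x_n)\rangle=\langle u_n,F'(x_n)y_n\rangle=O(f_n^2).$$

Since $p<2$, for each fixed $\eta>0$ we then have

$$\big|\langle u_n,\xi_n\rangle-f_n^{-p}\langle u_n,F(x_n)\rangle\big|\le\eta$$

for all large $n$. Given the past, this inequality confines $\xi_n$ to a slab of width $2\eta$. Its probability is therefore at most $c_d\eta$, where $c_d$ depends only on $d$. Apply Fatou's lemma and let $\eta\to0$.

(b) By (17) and (18), a certified run converges Q-quadratically, and $f_n^p/\rho_n^5\to\infty$. By Theorem 1(b), it has probability zero of doing so with a prescribed singular limit. There are only countably many isolated solutions.

(c) Let $F(v,a)=(vw,\ w)$, where $w=a+2a^2$. Every point of the line $a=0$ is a singular solution. Denote the next iterate by a superscript $+$ and the residual by $(e_1,e_2)$. Then

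$$v^+-v=\frac{e_1-ve_2}{w},\qquad a^+-a=\frac{e_2-w}{1+4a},\qquad w^+=e_2+2(a^+-a)^2.$$

Near the origin the residual has norm at most $w^2(1+v^2)$. Hence, in a small neighbourhood of the origin and for $w\ne0$,

$$w^2/2\le w^+\le4w^2,\qquad |v^+-v|+|a^+-a|\le3|w|.$$

A run that starts sufficiently near the origin with $a\ne0$ therefore stays in this neighbourhood. It is infinite, satisfies (3), and converges to a point of the line $a=0$.

(d) Write $x=(v,a,b,z)$ with $z\in\mathbb R^{d-3}$, and put

$$w_1=a+a^2,\qquad w_2=b+a^3-a^4+2a^5,\qquad Q=3w_2^2-8w_1^3,$$

$$F(x)=\tfrac13\big(v^{11}+vQ,\ w_1,\ w_2,\ z\big). \tag{19}$$

The origin is an isolated solution, and $\det(3F')=(11v^{10}+Q)(1+2a)$ vanishes there. Regard $Q$ as a function of $w=(w_1,w_2)$, and let $\Gamma=w_2^2-4w_1^3$. Then

$$Q=4w_1^3+3\Gamma,\qquad w\cdot\nabla Q=6\Gamma. \tag{20}$$

We will show that the iteration drives $w$ close to the cusp $\Gamma=0$, where it contracts $v$ strongly.

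Write $3r=e=(e_0,e_1,e_2,e_3)$. Near the origin, $\|e\|\le\|3F(x)\|^5/81$. With $h=a-a^+$, one step of (1) reads

$$h=\frac{w_1-e_1}{1+2a},\qquad w_1^+=h^2+e_1,\qquad w_2^+=S_3-S_4+2S_5+e_2,\qquad z^+=e_3, \tag{21}$$

$$(11v^{10}+Q)\,v^+=10v^{11}+v\,\nabla Q\cdot(w_1-e_1,\ w_2-e_2)+e_0, \tag{22}$$

where $S_i=(a^+)^i-a^i+ia^{i-1}h$.

Suppose that $x\to0$ and $\|e\|=O(|h|^5)$. From $a^++(a^+)^2=h^2+e_1$ we get $a^+=h^2+O(h^4)$. Substituting $a=a^++h$ gives

$$S_3=2h^3+3h^4+O(h^6),\qquad S_4=3h^4+8h^5+O(h^6),\qquad S_5=4h^5+O(h^6).$$

Hence $w_2^+=2h^3+e_2+O(h^6)$, and

$$w_1^+=h^2+O(|h|^5),\qquad \Gamma^+=4h^3e_2+O(|h|^9). \tag{23}$$

Now write $t=w_1$, and for $\lambda>0$ let

$$\Omega_\lambda=\{x:\ t>0,\ \ |\Gamma|\le\lambda t^4,\ \ |v|^9\le t^4,\ \ \|z\|\le t^2\}.$$

Let $x\to0$ in $\Omega_\lambda$, with $\lambda$ fixed. All the following estimates are uniform in the permitted residuals. We have

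$$a\sim t,\qquad b=O(t^{3/2}),\qquad Q\sim4t^3,\qquad v^{10}=o(t^4),\qquad \|3F(x)\|\sim t.$$

Thus $F'(x)$ is invertible, $\|e\|\le(1/81+o(1))t^5$, and $h\sim t$. By (20)–(23),

$$t^+\sim t^2,\qquad |\Gamma^+|\le\big(\tfrac4{81}+o(1)\big)(t^+)^4,\qquad |v^+|\le\big(\tfrac32\lambda+o(1)\big)t|v|+t^2. \tag{24}$$

In particular $|v^+|^9=O(t^{13})=o((t^+)^4)$, while $\|z^+\|=O(t^5)=o((t^+)^2)$. Every sufficiently small $x\in\Omega_\lambda$ is therefore mapped into $\Omega_{1/4}$, with $\|x^+\|\le\|x\|/2$.

For small $x\in\Omega_{1/4}$, (24) also gives

$$\frac{|v^+|}{t^+}\le\frac12\,\frac{|v|}{t}+2.$$

So a run that meets $\Omega_\lambda$ sufficiently near $0$ is infinite, tends to $0$, and has $|v_n|/t_n$ bounded. It follows that

$$\|x_n\|\asymp t_n\asymp\|F(x_n)\|,\qquad t_{n+1}\sim t_n^2.$$

Such a run is certified and converges Q-quadratically.

Finally, fix $\theta>0$ and let $x\to0$ in the open cone $|a|,|b|>\theta\|x\|$. Put $\rho=\|x\|$. Then $\|e\|=O(\rho^5)$, $h\sim a$ and $Q\sim3b^2$, so the step is defined. From (21)–(23),

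$$t^+\sim a^2\asymp\rho^2,\qquad \Gamma^+=O(\rho^8),\qquad v^+=O(\rho),\qquad z^+=O(\rho^5).$$

Thus $x^+\to0$, and $x^+\in\Omega_\lambda$ for small $\rho$, with $\lambda$ depending only on $\theta$. The conclusion therefore holds on the intersection of this cone with a small open ball about $0$. The union of these sets over $\theta>0$ is open and has density one at $0$. ∎

**Remark.**

(a) Condition (3) involves infinitely many steps, but near a singular solution finitely many already expose the singularity. Let $F$ be $C^5$, use (4) with $2\le p<5$, and suppose that

$$\|x-x^*\|^\gamma=O(\|F(x)\|)$$

near the singular solution $x^*$. By the Łojasiewicz inequality, this holds for some $\gamma$ at every isolated solution of an analytic system. Put $\ell=\lceil\log_2\gamma\rceil$ and fix $\sigma$. Then the probability that

$$\|y_j\|\le\sigma\|F(x_j)\|\qquad(0\le j\le\ell+2)$$

tends to zero as $x_0\to x^*$. Indeed, these inequalities give $f_{j+1}=O(f_j^2)$ for $j\le\ell+2$. Hence, for $j\le3$,

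$$\rho_j\le\sum_{i=j}^{j+\ell-1}\|y_i\|+O\big(f_{j+\ell}^{1/\gamma}\big)=O(f_j),$$

with constants independent of the run, and Theorem 1(a) applies.

(b) The three steps in Theorem 1(a) cannot be reduced to two. In (19), take $d=3$ and use instead $w_2=b+a^4$ and $Q=2w_2-3w_1^2$. Formula (22) is unchanged, and now $w_2^+=S_4+e_2$. Start at $(0,s,s)$ with $\varepsilon_0=s^{9/2}$ and $\varepsilon_1=s^9$, and let $s\downarrow0$. For all residuals, at $x_1$ we have

$$\rho_1\sim s^2,\qquad v=O(s^{7/2}),\qquad Q\sim3s^4,\qquad w\cdot\nabla Q=2(w_2-3w_1^2)=O(s^{9/2}).$$

The next step gives $\rho_2=O(s^4)$. Both steps are quadratic, although $\varepsilon_j/\rho_j^5\to\infty$ for $j=0,1$.

(c) The proof of Theorem 1 uses the data of the iteration only through (7). The theorem therefore also holds for the Newton-like steps $A(x_n)y_n=-(F+G)(x_n)+r_n$ of [1], provided that

$$G(x)=O(\|x-x^*\|^5),\qquad A(x)-F'(x)=O(\|x-x^*\|^4).$$

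It applies to holomorphic systems on identifying $\mathbb C^d$ with $\mathbb R^{2d}$. We have not treated infinite-dimensional spaces or projections $P\ne I$. In the real plane, Theorem 2(b) shows that the critical exponent for isolated solutions is at least $5$, but we have not determined its value.

## References

[1] I.K. Argyros, "On the convergence of some projection methods and inexact Newton-like iterations," *Tamkang J. Math.*, 25, no. 4, (1994).

[2] Yu.A. Brudnyi and M.I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, 7, (1973), 345-356.

[3] R.S. Dembo, S.C. Eisenstat and T. Steihaug, "Inexact Newton methods," *SIAM J. Numer. Anal.*, 19, (1982), 400-408.

[4] A. Griewank, "Starlike domains of convergence for Newton's method at singularities," *Numer. Math.*, 35, (1980), 95-111.

[5] A. Griewank and M.R. Osborne, "Analysis of Newton's method at irregular singularities," *SIAM J. Numer. Anal.*, 20, (1983), 747-773.

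[6] A.F. Izmailov, A.S. Kurennoy and M.V. Solodov, "Critical solutions of nonlinear equations: local attraction for Newton-type methods," *Math. Program.*, 167, (2018), 355-379.

[7] C.T. Kelley and Z.Q. Xue, "Inexact Newton methods for singular problems," *Optim. Methods Softw.*, 2, (1993), 249-267.

[8] I. Moret, "A Kantorovich-type theorem for inexact Newton methods," *Numer. Funct. Anal. Optim.*, 10, (1989), 351-365.

[9] G.W. Reddien, "On Newton's method for singular problems," *SIAM J. Numer. Anal.*, 15, (1978), 993-996.

[10] Y. Yamagishi, "On the local convergence of Newton's method to a multiple root," *J. Math. Soc. Japan*, 55, (2003), 897-908.

[11] Z. Zeng, "A Newton's iteration converges quadratically to nonisolated solutions too," arXiv:2101.09180, (2021).
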